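# Secure Multiple Unicast Against an Active Adversary: The Capacity Region with Private Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent messages to $m$ destinations over an acyclic network with unit capacity edges. An adversary reads $k$ edges and adds errors on $z$ edges. The two sets are fixed but unknown, and they may overlap. Only the source has randomness, and the destinations have an authenticated feedback channel to the source that neither the relays nor the adversary can hear. We determine the capacity region of this model, under perfect secrecy and vanishing error probability, for every topology and every $m$: the total rate of each set of destinations is limited only by its min-cut minus $\max\{k,z\}$. Thus an adversary who rewrites the edges she reads does no more harm than a passive one. The zero-error region is the same, except that destinations with min-cut at most $2z$ receive nothing. The relays use one fixed linear code, and the destinations cancel the errors without having to decode them. For vanishing error, a total feedback rate of $z$ suffices. For $k=z$ even, some three-destination network needs feedback rate at least $z/8$, however its relays operate. We also give bounds for public feedback, and the feedback capacity region of linear broadcast channels in which one uniform noise vector reaches every receiver with full rank.

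## I. Introduction

Consider a source with independent messages for $m$ destinations, and let $M_{\mathcal A}$ be its min-cut to a set $\mathcal A$ of them. Agarwal, Cardone and Fragouli [1] showed that a passive adversary on $k$ edges limits the total rate of $\mathcal A$ to $[M_{\mathcal A}-k]^+$. They proved these bounds tight for $m=2$. They also found, on a network with three destinations, that delivering the keys to everybody is wasteful: a destination only has to cancel them.

In this paper we carry that observation from keys to errors. The adversary may now corrupt packets, and the destinations may report back to the source. Three natural strategies fail in this setting. Discarding the corrupted dimensions can leave two destinations with the same information. Multicasting the errors is wasteful for the same reason as multicasting the keys. Routing around the corrupted edges requires the relays to know which input to trust.

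We show that the cut bounds are nevertheless achievable. The source computes a precoder that would cancel the errors if it knew them in advance, and applies it one round late. Each destination compensates for the delay with a short filter, and no rate is lost asymptotically.

### A. Related Work

Cai and Yeung [3] found the secure multicast rate $M-k$ for min-cut $M$. For multiple unicast, the sequel [2] to [1] treats separable networks with $k=1$ or $m=3$. The adversary is passive in all three works.

For multicast with $z$ corrupted edges and no feedback, the capacity is $M-2z$ [4], or $M-z$ with a shared secret [5]. When secrecy is also required, the known rates are $M-k-2z$ with zero error [6] and $M-k-z$ with vanishing error [7]. Dikaliotis et al. [8] obtained the error correction regions for several sources. In these problems every sink wants every message, so the sinks do not compete.

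Interaction against an active adversary goes back to Dolev et al. [9]. The closest model to ours is that of Zhang et al. [10], who study one session over parallel links, with feedback and separate read and write sets. We know of no earlier capacity region for multiple unicast with an active adversary on general networks.

Resending a common noise to several receivers is Dueck's idea [11], developed further by Shayevitz and Wigger [12]. In Dueck's channel both receivers learn the noise, which in general costs too much here. Our other ingredients are classical: precoding against known interference [13], coset coding [14], algebraic network codes [15], hashing with list decoding [5], [16], and Rado's theorem [17]. Lemma 4 below is related to Lovász's theorem on intersecting subspaces with a generic hyperplane [18]. In our lemma, the delay operator supplies the genericity.

### B. Contributions

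In all our network results, the adversary's edges are fixed, only the source has randomness, and the relays do not hear the feedback.

1. For private feedback, we show that the secure capacity region is $R_{\mathcal A}\le[M_{\mathcal A}-\max\{k,z\}]^+$ for all $\mathcal A$, and that feedback rate $z$ suffices. We also determine the zero-error region (Theorem 2). The case $z=0$ needs no feedback and shows that the outer bound of [1] is always tight. That case is a short consequence of Rado's theorem, and our main work concerns $z>0$.
2. For $k=z$ even, we give a network on which feedback rate $z/8$ is necessary (Theorem 7). Hence no protocol based only on acknowledgments and fault reports achieves the region in general.
3. For public feedback, we achieve $R_{\mathcal A}\le[M_{\mathcal A}-k-z]^+$ among destinations with min-cut above $2z$, and we prove the corresponding bound on the sum rate (Proposition 8). We do not determine this region exactly.
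4. We find the feedback capacity region of linear broadcast channels whose uniform noise reaches every receiver with full rank (Theorem 9).

### C. Paper Organization

Section II gives the model and Section III the outer bound. Section IV presents the scheme. Section V bounds the feedback rate from below. Section VI treats related models. Two proofs are placed in the appendices.

## II. Setup and Problem Formulation

We write $[m]=\{1,\dots,m\}$, $[x]^+=\max\{x,0\}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. For matrices $H_i$ with equally many columns, $H_{\mathcal A}$ is their vertical stack over $i\in\mathcal A$, and $H=H_{[m]}$. We say that a matrix is *independent modulo $\Lambda$* if no nontrivial combination of its rows lies in the row space of $\Lambda$.

The network is a directed acyclic graph, possibly with parallel edges. The source $S$ has no incoming edges, and the destinations $D_1,\dots,D_m$ have no outgoing edges. The min-cut from $S$ to $\{D_i:i\in\mathcal A\}$ is $M_{\mathcal A}$. The messages $W_1,\dots,W_m$ are independent and uniform.

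Edges have unit capacity over $\mathbb F_q$. A code groups symbols into packets, viewed as elements of an extension field $\mathbb F$, and runs for $N$ rounds. Logarithms are to base $|\mathbb F|$. In each round every edge carries one packet, in a fixed topological order. The packets of $S$ depend on the messages, on finitely many private random symbols, and on earlier feedback. The packets of a relay are arbitrary deterministic functions of what it has received so far.

After each round, each destination may return to $S$ a function of what it has received. This feedback cannot be altered, and neither the relays nor the other destinations hear it. It is *private* if the adversary does not hear it, and *public* otherwise. It is private unless we say otherwise.

The adversary, Eve, knows the code. Before the first round she chooses edge sets $\mathcal K$ and $\mathcal Z$ with $|\mathcal K|\le k$ and $|\mathcal Z|\le z$. She reads the packets sent on $\mathcal K$ and adds errors to the packets on $\mathcal Z$. Each error may depend on her *view*, which consists of her own randomness and everything she has observed so far. In particular, she can replace the packets on $\mathcal K\cap\mathcal Z$ at will.

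**Definition 1 (Secure Capacity Region).** A tuple $(R_1,\dots,R_m)$ is securely achievable if, for every $\epsilon>0$, some code has $H(W_i)\ge N(R_i-\epsilon)$ for all $i$ and satisfies the following for every strategy of Eve:

- with probability at least $1-\epsilon$, every $D_i$ decodes $W_i$;
- Eve's final view is independent of $W_{[m]}$.

The secure capacity region is the set of these tuples. The zero-error region is defined in the same way, with decoding required to succeed with probability one.

**Definition 2 (Feedback Rate).** The feedback rate of a code is the supremum of $H(\Phi)/N$ over Eve's strategies, where $\Phi$ is the joint feedback transcript of all destinations.

Throughout, $\ell=\max\{k,z\}$ and

$$\mathcal P(j)=\{R\in\mathbb R_{\ge0}^m:\ R_{\mathcal A}\le[M_{\mathcal A}-j]^+\ \ \forall\mathcal A\subseteq[m]\}.$$

We let $\mathcal P_0(j)$ be the part of $\mathcal P(j)$ in which $R_i=0$ whenever $M_{\{i\}}\le2z$. The sign $\lesssim$ hides terms that, after division by $N$, vanish with $\epsilon$.

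## III. Outer Bound

**Theorem 1.** *The secure capacity region is contained in $\mathcal P(\ell)$. The zero-error region is contained in $\mathcal P_0(\ell)$.*

*Proof.* Fix $\mathcal A$ and a minimum cut $\mathcal C$ for it. Eve will attack only edges of $\mathcal C$. Let $Y_{\mathcal C}$ be the packets received on $\mathcal C$. The nodes behind the cut have no randomness and hear no feedback, so their observations are functions of $Y_{\mathcal C}$. By Fano's inequality, $NR_{\mathcal A}\lesssim I(W_{\mathcal A};Y_{\mathcal C})$.

First let Eve read a set $\mathcal K$ of $\min\{k,M_{\mathcal A}\}$ cut edges and add no errors. As in [1],

$$I(W_{\mathcal A};Y_{\mathcal C})\overset{(a)}{=}I(W_{\mathcal A};Y_{\mathcal C\setminus\mathcal K}\mid Y_{\mathcal K})\overset{(b)}{\le}N[M_{\mathcal A}-k]^+,$$

where (a) uses secrecy and (b) counts packets.

Next let her add independent uniform errors on $\min\{z,M_{\mathcal A}\}$ cut edges. Each packet received on these edges is independent of the messages and of all packets received before it. Expanding $I(W_{\mathcal A};Y_{\mathcal C})$ in time order therefore bounds it by $N[M_{\mathcal A}-z]^+$.

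Finally suppose $M_{\{i\}}\le2z$, and split a minimum cut for $D_i$ into sets $\mathcal Z_1,\mathcal Z_2$ of size at most $z$. Run two executions side by side, with fixed source randomness and different values of $W_i$. In the first, replace the packets on $\mathcal Z_1$ by those sent in the second. In the second, replace the packets on $\mathcal Z_2$ by those sent in the first. Then $D_i$ observes the same packets in both. The errors used form two fixed sequences, each of which is a valid strategy. One of them causes a decoding error with positive probability. ∎

## IV. Capacity Achieving Scheme for Arbitrary Networks

Our main result is that Theorem 1 is tight.

**Theorem 2.** *With private feedback, for every network and all $m,k,z$, the secure capacity region is $\mathcal P(\ell)$. Each of its points is achievable with feedback rate at most $z+o(1)$. The zero-error region is $\mathcal P_0(\ell)$. In both cases the relays can apply the same linear code in every round.*

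### A. An Example

For $w\ge1$, define a network $\mathcal G_w$ in which each arrow stands for $w$ parallel edges:

$$S\to u_a,\,u_{a'},\,u_b,\,u_{b'},\,u_c;\qquad u_a,\,u_b\to v;\qquad v\to v';$$

$$u_b,\,u_{b'},\,v'\to D_1;\qquad u_{a'},\,u_c,\,v'\to D_2;\qquad u_a,\,u_{a'},\,u_c\to D_3.$$

Call the five bundles leaving the source $a,a',b,b',c$. Each destination has min-cut $3w$, the pair $\{2,3\}$ has min-cut $4w$, and the remaining nonempty sets have min-cut $5w$. Hence $(w,w,w)\in\mathcal P(2w)$.

Take $w=1$, let $v$ add its two inputs, and let the other relays forward. Suppose that Eve jams $a$ and $a'$ with uniform errors. The only uncorrupted combination that $D_2$ or $D_3$ can form within a round is the packet on $c$. Discarding the rest gives $R_2+R_3\le1$.

Now let $D_3$ return the packet $\xi_\tau$ received on $a$ in round $\tau$. The source sends

$$b'_\tau=W_{1,\tau},\qquad b_\tau=W_{2,\tau}+W_{3,\tau},\qquad c_{\tau+1}=\xi_\tau+W_{3,\tau}.$$

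Destination $D_3$ subtracts $\xi_\tau$ from $c_{\tau+1}$. Destination $D_2$ subtracts $c_{\tau+1}$ from $\xi_\tau+b_\tau$, and never learns $\xi_\tau$. This achieves $(1,1,1)$ against this attack. We now construct such a cancellation in general, together with secrecy.

### B. Reduction to a Linear Channel

A *linear channel* is given by matrices $H_1,\dots,H_m$ and a nonempty finite family $\mathcal L$ of matrices of rank at most $k$. All have $t$ columns, and $H$ has $d$ rows. Eve chooses $\Lambda\in\mathcal L$ and a subspace $\mathcal B^\star\subseteq\mathbb F^d$ of dimension at most $z$. In round $\tau$ the source sends $X_\tau\in\mathbb F^t$. Eve observes $\Lambda X_\tau$ and then chooses $\Delta_\tau\in\mathcal B^\star$. The output is

$$Y_\tau=HX_\tau+\Delta_\tau,\tag{1}$$

and $D_i$ receives the block $Y_{i,\tau}$ belonging to $H_i$. The packet field $\mathbb F$ may be any extension of the field over which the matrices are given.

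**Proposition 3.** *Let $R_1,\dots,R_m$ be positive integers with*

$$R_{\mathcal A}+\ell\le\operatorname{rank}H_{\mathcal A}\quad\text{for all nonempty }\mathcal A.\tag{2}$$

*Then $R$ is securely achievable on the linear channel with feedback rate at most $z+o(1)$. If $\operatorname{rank}H_i\ge2z+1$ for all $i$, it is also achievable with zero error, using unrestricted feedback.*

*Proof of Theorem 2 from Proposition 3.* Let $X$ be the vector of packets leaving $S$. Under a linear relay code and without errors, edge $e$ carries $g_eX$. Let $H_i$ consist of the rows $g_e$ entering $D_i$.

Routing along $M_{\mathcal A}$ edge-disjoint paths shows that some minor of $H_{\mathcal A}$ of order $M_{\mathcal A}$ is a nonzero polynomial in the relay coefficients. Over a large field, one choice of coefficients therefore gives $\operatorname{rank}H_{\mathcal A}\ge M_{\mathcal A}$ for all $\mathcal A$ [15].

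By linearity, errors on $\mathcal Z$ shift the output by a vector in a fixed space of dimension at most $z$. The packet Eve reads on $e$ is $g_eX$ plus a function of her own earlier errors. So she can be simulated on the linear channel in which $\mathcal L$ consists of the matrices $(g_e)_{e\in\mathcal K}$ with $|\mathcal K|\le k$.

It suffices to achieve the rational points of $\mathcal P(\ell)$. Remove the destinations of rate zero, so that (2) holds for the others. Let $p$ be a common denominator of the rates, and treat $p$ rounds as one. This multiplies the ranks, the rates, $k$ and $z$ by $p$, and Proposition 3 applies. For a point of $\mathcal P_0(\ell)$, each remaining destination has rank at least $p(2z+1)\ge2pz+1$. Theorem 1 gives the converse. ∎

### C. Cancelling Errors One Round Late

We first suppose that the errors lie in the column space of a known matrix $B$. Let $B_i$ be the block of $B$ belonging to $D_i$.

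We use Rado's theorem [17] in the following form. Subspaces $V_1,\dots,V_r$ contain linearly independent vectors $v_j\in V_j$ if and only if $\dim\sum_{j\in J}V_j\ge|J|$ for every $J\subseteq[r]$.

**Lemma 4.** *Let $B$ have $s$ columns, let the $R_i$ be positive integers, and put $r=R_{[m]}$. Suppose that $|\mathbb F|>(|\mathcal L|+m+1)(r+s)$ and that, for every nonempty $\mathcal A$ and every $\Lambda\in\mathcal L$,*

$$\operatorname{rank}[H_{\mathcal A}\ \ B_{\mathcal A}]\ge R_{\mathcal A}+s,\qquad\operatorname{rank}\begin{bmatrix}H_{\mathcal A}\\ \Lambda\end{bmatrix}-\operatorname{rank}\Lambda\ge R_{\mathcal A}.\tag{3}$$

*Then there are $L\in\mathbb F^{t\times s}$ and polynomial matrices $Q_i(x)$, with $R_i$ rows and degree at most $s$, such that:*

*(i) $Q_i(x)(B_i+xH_iL)=0$ for every $i$;*

*(ii) the stack $\Gamma(x)$ of the matrices $Q_i(x)H_i$ is independent modulo every $\Lambda\in\mathcal L$, over the field $\mathbb F(x)$.*

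*Proof.* **Step 1: decoding vectors.** We choose constant matrices $Q_i^0$ with $R_i$ rows and $P_i$ with $s$ rows. Let $V$ be the stack of the $Q_i^0[H_i\ B_i]$, and let $\Gamma^0$ be the stack of the $Q_i^0H_i$. We require that:

- (a) $\Gamma^0$ is independent modulo every $\Lambda\in\mathcal L$;
- (b) for every $i$, the rows of $V$ and of $P_i[H_i\ B_i]$ are together linearly independent.

For a single $\Lambda$, take $R_j$ copies of the row space of $H_j$ for each $j$, in the quotient by the row space of $\Lambda$. The second inequality in (3) gives Rado's condition, so (a) can be met for this $\Lambda$.

For a single $i$, take $R_j$ copies of the row space of $[H_j\ B_j]$ for each $j$, and $s$ further copies for $j=i$. A subfamily that uses the indices in $\mathcal A$ has at most $R_{\mathcal A}+s$ members. By the first inequality in (3), (b) can be met for this $i$.

Each of these $|\mathcal L|+m$ requirements is thus implied by the nonvanishing of a minor that is a nonzero polynomial of degree at most $r+s$. The product of these minors has degree less than $|\mathbb F|$, so one choice meets them all. If $s=0$, we are done.

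**Step 2: a precoder without delay.** Let $\mathcal N=\ker V\subseteq\mathbb F^{t+s}$. By (b), each $P_i[H_i\ B_i]$ maps $\mathcal N$ onto $\mathbb F^s$. By (a), $\Gamma^0$ has full row rank, so projection on the last $s$ coordinates also maps $\mathcal N$ onto $\mathbb F^s$.

Consider matrices $C$ with $s$ columns, all in $\mathcal N$. Applying any of these $m+1$ maps to $C$ gives a square matrix whose determinant is a nonzero polynomial of degree $s$ on $\mathcal N^s$. Choose $C$ that makes all of them nonzero. After multiplication on the right by an invertible matrix, $C=\begin{bmatrix}L\\ I_s\end{bmatrix}$. With $G_i(x)=B_i+xH_iL$, we obtain

$$Q_i^0G_i(1)=0,\qquad\det\big(P_iG_i(1)\big)\ne0.\tag{4}$$

**Step 3: inserting the delay.** With $\operatorname{adj}$ denoting the adjugate, define

$$Q_i(x)=\det\big(P_iG_i(x)\big)\,Q_i^0-Q_i^0G_i(x)\operatorname{adj}\big(P_iG_i(x)\big)P_i.$$

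This has degree at most $s$. The identity $\operatorname{adj}(A)A=\det(A)I$ gives $Q_i(x)G_i(x)=0$, which is (i).

By (4), $Q_i(1)$ is a nonzero multiple of $Q_i^0$. Hence the stack of $\Gamma(x)$ and $\Lambda$ has rank $r+\operatorname{rank}\Lambda$ at $x=1$. A minor that is nonzero at $x=1$ is a nonzero polynomial, and (ii) follows. ∎

We now read $x$ as a delay of one round. Write $Q_i(x)=\sum_jQ_{i,j}x^j$ and $\Gamma(x)=\sum_j\Gamma_jx^j$. Let $n>z\ge s$. For $U=(U_1,\dots,U_n)\in(\mathbb F^t)^n$, put

$$\Psi(U)=\Big(\sum_{j=0}^s\Gamma_jU_{\tau-j}\Big)_{\tau=z+1}^{n}\in\mathbb F^{r(n-z)}.$$

Of these coordinates, $R_i(n-z)$ belong to $D_i$.

**Lemma 5.** *(i) The map $\Psi$ is onto. If $U$ is uniform on any fiber of $\Psi$, then $(\Lambda U_1,\dots,\Lambda U_n)$ is uniform on $(\operatorname{im}\Lambda)^n$ for every $\Lambda\in\mathcal L$.*

*(ii) Suppose that $\Delta_\tau=BE_\tau$ and $X_\tau=U_\tau+LE_{\tau-1}$ for $\tau\in[n]$, where $E_0=0$. Then each $D_i$ can compute its coordinates of $\Psi(U)$.*

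*Proof.* Represent the linear functional $\sum_\tau c_\tau U_\tau$ by the polynomial row vector $\sum_\tau c_\tau x^{n-\tau}$. The coordinates of $\Psi$ at time $\tau$ become the rows of $x^{n-\tau}\Gamma(x)$, and those of $\Lambda U_\tau$ become the rows of $x^{n-\tau}\Lambda$. A linear relation among them reads $a(x)\Gamma(x)=b(x)\Lambda$, which forces $a(x)=0$ by Lemma 4(ii). So the linear map $U\mapsto(\Psi(U),\Lambda U_1,\dots,\Lambda U_n)$ is onto $\mathbb F^{r(n-z)}\times(\operatorname{im}\Lambda)^n$. This proves (i).

For (ii), we have $Y_{i,\tau}=H_iU_\tau+B_iE_\tau+H_iLE_{\tau-1}$. For $\tau>z$, destination $D_i$ forms $\sum_jQ_{i,j}Y_{i,\tau-j}$. The coefficient of $E_{\tau-h}$ in this sum is the coefficient of $x^h$ in $Q_i(x)(B_i+xH_iL)$, which is zero. What remains is $\sum_jQ_{i,j}H_iU_{\tau-j}$. ∎

### D. Secure Transmission Scheme

The error space is unknown, so the source must learn it and describe it to the destinations. It uses the following control channel, constructed in Appendix A.

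**Lemma 6.** *For large $\mathbb F$, the source can deliver one symbol of $\mathbb F$ to $D_i$ in a number of rounds that depends only on $z$:*

*(i) with zero error and no feedback, if $\operatorname{rank}H_i\ge2z+1$;*

*(ii) with error probability at most $(z+1)^2/|\mathbb F|$ and two packets of private feedback, if $\operatorname{rank}H_i>\ell$.*

*The inputs in these rounds, and the symbol decoded, depend only on the symbol sent, fresh source randomness, and the errors in these rounds.*

*Proof of Proposition 3.* The source and the destinations keep a subspace $\mathcal B\subseteq\mathbb F^d$, initially zero. For each possible $\mathcal B$ of dimension $s\le z$, the code fixes:

- a set $J$ of $s$ output coordinates;
- a basis matrix $B$ of $\mathcal B$ whose rows in $J$ form $I_s$;
- matrices $L$ and $Q_i(x)$ as in Lemma 4.

The hypotheses (3) follow from (2), because $s\le\ell$ and $\operatorname{rank}\Lambda\le\ell$.

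The messages are divided into $K$ batches, each with $R_i(n-z)$ packets for $D_i$. The scheme runs for $K+z$ frames, each consisting of three steps.

1. **Encoding.** The source draws a fresh uniform $U$ subject to $\Psi(U)$ being the current batch. In round $\tau\in[n]$ it sends $X_\tau=U_\tau+LE_{\tau-1}$, where $E_0=0$. The destinations return the coordinates $Y_{\tau,J}$. The source sets $E_\tau=(Y_\tau-HX_\tau)_J=\Delta_{\tau,J}$.
2. **Checking.** The source then draws a uniform $\alpha\in\mathbb F$ and delivers it to every destination. Each returns $\sum_\tau\alpha^\tau Y_{i,\tau}$. From these sums the source computes $\delta=\sum_\tau\alpha^\tau\Delta_\tau$.
3. **Updating.** The source delivers $\delta$ to every destination. If $\delta\in\mathcal B$, the frame is accepted, the destinations decode by Lemma 5(ii), and the next batch becomes current. Otherwise $\delta$ is adjoined to $\mathcal B$ and the batch is repeated.

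After $K$ accepted frames, the source uses all-zero dummy batches. Deliveries use Lemma 6(ii). Each destination echoes every control symbol it decodes, and after a wrong echo the source sends only zeros. So the source transmits data only while all parties agree on $\mathcal B$. A destination that misreads a symbol and reaches $\dim\mathcal B>z$ falls silent.

*Decoding.* Every $\delta$ lies in $\mathcal B^\star$, so $\mathcal B\subseteq\mathcal B^\star$ throughout. Each rejection raises $\dim\mathcal B$, so at most $z$ frames are rejected.

Suppose that some $\Delta_\tau$ in a frame lies outside $\mathcal B$. Take a linear functional that vanishes on $\mathcal B$ but not on this $\Delta_\tau$. Its value on $\delta$ is a nonzero polynomial in $\alpha$ of degree at most $n$. Since $\alpha$ is drawn after the errors, the frame is accepted with probability at most $n/|\mathbb F|$.

If all $\Delta_\tau$ lie in $\mathcal B$, then $\Delta_\tau=BE_\tau$ and decoding is correct. Including the control symbols, the error probability is at most $(K+z)(n+O(1))/|\mathbb F|$. Here and below, $O(1)$ does not depend on $n$, $K$ or $\mathbb F$.

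*Security.* Define a *record* consisting of Eve's randomness and, for each frame, the vectors $\Lambda U_1,\dots,\Lambda U_n$, the point $\alpha$, and the fresh randomness of the control rounds.

The record determines Eve's observations, her errors, the subspaces $\mathcal B$, and all decisions to accept or stop. This follows by induction on time. In a data round she observes

$$\Lambda X_\tau=\Lambda U_\tau+\Lambda L\Delta_{\tau-1,J},$$

and her next error is a function of her view. The control symbols $\alpha$ and $\delta$ are functions of the record and of her errors. By Lemma 6, so are the inputs and echoes of the control rounds.

Now condition on the messages and on all earlier frames. By Lemma 5(i), the next $(\Lambda U_1,\dots,\Lambda U_n)$ is uniform on $(\operatorname{im}\Lambda)^n$, even if the batch is being repeated. The other entries of the record are fresh randomness. Hence the record has the same law for every value of the messages, and so does Eve's view.

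*Rates.* A frame occupies $n+O(1)$ rounds, so $D_i$ receives at rate

$$R_i\cdot\frac{n-z}{n+O(1)}\cdot\frac{K}{K+z}.$$

We take $n$ and $K$ large, and then $\mathbb F$ large. If no control symbol is misread, each frame returns at most $zn+O(1)$ packets, whose senders are determined by $J$. Misreading has vanishing probability, and no round ever returns more than $O(1)$ packets. The feedback rate is therefore at most $z+o(1)$.

*Zero error.* Let the destinations return everything they receive, so that the source knows each $\Delta_\tau$. Omit $\alpha$, and let $\delta$ be the first $\Delta_\tau$ of the frame outside $\mathcal B$, or zero if there is none. Deliver it by Lemma 6(i). No bad frame is accepted and no control symbol is misread. Since $\delta$ is still a function of Eve's errors, the security proof is unchanged. ∎

## V. A Lower Bound on the Feedback Rate

The scheme returns the values of the errors, and not only their directions. The next result shows that feedback rate proportional to $z$ can be necessary, even when the relays use arbitrary nonlinear rules with memory.

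**Theorem 7.** *Let $k=z=2w$. Any sequence of codes that achieves $(w,w,w)\in\mathcal P(\ell)$ on $\mathcal G_w$ has feedback rate at least $z/8-o(1)$. This holds even without the secrecy requirement.*

*Proof.* Fix a code with feedback rate $\beta$. We couple two copies of it, called systems 1 and 2, so that the relay $v$ cannot tell which one it is in. Let $\Sigma_j$ be the messages and source randomness of system $j$, and let $\Phi_j$ be its feedback. In both systems Eve reads $a$ and $b$.

- In system 1 she replaces the packets on $b$ by those that source 2 sends on $b$, and adds uniform errors on $b'$.
- In system 2 she replaces the packets on $a$ by those that source 1 sends on $a$, and adds uniform errors on $a'$.

Both are valid strategies, since Eve can simulate the other system from the packets she reads. Hence $H(\Phi_j)\le N\beta$.

Let $Z_1$ be the sequence received on $b'$ in system 1, and $Z_2$ the sequence received on $a'$ in system 2. Then $\Sigma_1,\Sigma_2,Z_1,Z_2$ are independent. Let $\mathbf a$ be the sequence sent on $a$ by source 1. Let $\mathbf b,\mathbf c$ be the sequences sent on $b,c$ by source 2. Thus $\mathbf a$ is a function of $(\Sigma_1,\Phi_1)$, while $\mathbf b$ and $\mathbf c$ are functions of $\Omega=(\Sigma_2,\Phi_2)$.

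In both systems $u_a$ receives $\mathbf a$ and $u_b$ receives $\mathbf b$. So $v$ sends the same sequence $\mathbf y$ in both, and $H(\mathbf y)\le Nw$.

In system 1, $D_1$ decodes its message $W_1$ from $(\mathbf b,Z_1,\mathbf y)$. Therefore

$$Nw\lesssim I(W_1;\Phi_2,\mathbf y\mid\Sigma_2,Z_1,Z_2)\le N\beta+H(\mathbf y\mid\Omega,Z_2).$$

Since $I(Z_2;\Omega)\le H(\Phi_2)$, this gives

$$I(\mathbf y,Z_2;\Omega)=I(Z_2;\Omega)+H(\mathbf y\mid Z_2)-H(\mathbf y\mid\Omega,Z_2)\lesssim2N\beta.\tag{5}$$

By independence, we also have

$$I(\mathbf a,Z_2;\Omega)\le I(\Sigma_1,\Phi_1,Z_2;\Sigma_2,\Phi_2)\le2N\beta.\tag{6}$$

In system 2, $D_2$ decodes its message $W_2'$ from $(\mathbf c,\mathbf y,Z_2)$, and $D_3$ decodes its message $W_3'$ from $(\mathbf c,\mathbf a,Z_2)$. Both messages and $\mathbf c$ are functions of $\Omega$. So (5) and (6) yield

$$Nw\lesssim I(W_j';\mathbf c)+2N\beta,\qquad j=2,3.$$

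The messages are independent, so $I(W_2';\mathbf c)+I(W_3';\mathbf c)\le H(\mathbf c)\le Nw$. Adding the two inequalities gives $Nw\lesssim4N\beta$. ∎

## VI. Comparisons and Additional Instances

### A. Passive and Overwriting Adversaries

For $z=0$ the scheme needs no feedback and no control rounds. The source draws $X$ uniformly subject to $\Gamma^0X=W$, and $D_i$ applies $Q_i^0$. So $\mathcal P(k)$ is the capacity region in the model of [1]. By Theorem 2, with private feedback and vanishing error, the region stays the same when Eve may rewrite all $k$ edges that she reads.

Overwriting a packet without reading it is not an additive attack, but Theorem 2 covers it too. Suppose that Eve reads $k$ edges and overwrites $z$ others blindly. She is weaker than an adversary who reads $k+z$ edges and adds errors on $z$, so $\mathcal P(k+z)$ is achievable. Conversely, she can set $z$ edges of a cut to zero and read $k$ of the others. The argument of Theorem 1 then shows that $\mathcal P(k+z)$ is the capacity region.

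### B. Public Feedback

**Proposition 8.** *With public feedback, every point of $\mathcal P_0(k+z)$ is securely achievable. Conversely, every securely achievable tuple lies in $\mathcal P(\ell)$ and satisfies $R_{[m]}\le[M_{[m]}-k-z]^+$.*

The proof is in Appendix B. In particular, the privacy of the feedback cannot be dropped from Theorem 2. We leave open the exact region for public feedback, as well as the case in which Eve moves to new edges in every round.

### C. Linear Broadcast Channels with Common Noise

Lemmas 4 and 5 also apply to channels with no adversary.

**Theorem 9.** *Consider the memoryless broadcast channel $Y_i=H_iX+B_iE$, $i\in[m]$, over $\mathbb F_q$. Suppose that $E$ is uniform on $\mathbb F_q^s$ and that every $B_i$ has rank $s$. With output feedback, its capacity region is*

$$R_{\mathcal A}\le\operatorname{rank}[H_{\mathcal A}\ \ B_{\mathcal A}]-s\quad\text{for all nonempty }\mathcal A,$$

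*and this region is achievable with zero error.*

*Proof.* Each output $Y_{\mathcal A,\tau}$ has entropy at most $\operatorname{rank}[H_{\mathcal A}\ B_{\mathcal A}]$. Given the messages, the past outputs and $X_\tau$, it has entropy $s$. The chain rule and Fano's inequality give the converse.

For achievability, pass to positive integer rates and a large extension field as in Section IV-B. Take $\mathcal L=\{0\}$. The first inequality in (3) is the hypothesis. The second holds because $\operatorname{rank}H_{\mathcal A}\ge\operatorname{rank}[H_{\mathcal A}\ B_{\mathcal A}]-s$. The transmitter recovers each $E_\tau$ from the feedback, so Lemma 5 applies with $z=s$. Let $n\to\infty$. ∎

Dueck's channel [11] is the case $Y_i=(X_0,X_i+E)$ for $i=1,2$.

## Appendix A: Proof of Lemma 6

For $h\le\operatorname{rank}H_i$, select $h$ independent rows of $H_i$. Choose $T\in\mathbb F^{t\times h}$ such that these rows of $H_iT$ form $I_h$. To *announce* a symbol $c$, the source sends the columns of $cT$ in $h$ rounds. On the selected rows, $D_i$ receives $cI_h+A$, where $\operatorname{rank}A\le z$.

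(i) Take $h=2z+1$. For $c'\ne c$, the matrix $(c-c')I_h$ has rank $2z+1$. So $c$ is the only scalar for which the received matrix minus $cI_h$ has rank at most $z$.

(ii) Since $\operatorname{rank}H_i>k$, the row vectors $u$ with $uH_i$ in the row space of a given $\Lambda$ form a proper subspace. If $|\mathbb F|>|\mathcal L|$, some $u$ lies outside all these subspaces.

The source sends a fresh uniform $X$, and $D_i$ returns $uY_i$. The value $uH_iX$ is uniform and independent of $\Lambda X$, of Eve's randomness and of the past. These determine the error in this round. So $uY_i$ is a uniform key, known to $S$ and $D_i$ and independent of Eve's view. Two such rounds give keys $\kappa_1$ and $\kappa_2$.

The source announces $c$ and the tag $\sigma=\kappa_1c+\kappa_2$, using $h=z+1$. Since $A$ is singular, an announced symbol is an eigenvalue of the received matrix. Thus $D_i$ obtains at most $h^2$ candidate pairs $(c',\sigma')$, including the true one. It outputs $c'$ from a pair with $\sigma'=\kappa_1c'+\kappa_2$.

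The candidates are determined by $c$, $\sigma$ and Eve's view. These are jointly independent of $\kappa_1$, because $\kappa_2$ masks the tag. A pair with $c'\ne c$ passes only if $\sigma'-\sigma=\kappa_1(c'-c)$, which has probability $1/|\mathbb F|$. A union bound completes the proof. ∎

## Appendix B: Proof of Proposition 8

*Achievability.* Reduce to the linear channel as before, now with $\operatorname{rank}H_{\mathcal A}\ge R_{\mathcal A}+k+z$ and $\operatorname{rank}H_i\ge2z+1$. We make three changes to the scheme.

1. Apply Lemma 4 to the family of all matrices obtained by appending at most $z$ rows of $H$ to some $\Lambda\in\mathcal L$. These have rank at most $k+z$, so (3) holds.
2. Deliver control symbols by Lemma 6(i).
3. Before drawing $\alpha$, add a round with a fresh uniform input $X_{n+1}$. The destinations return $Y_{n+1}+\sum_{\tau\le n}\alpha^\tau Y_\tau$, and the source uses $\delta=\Delta_{n+1}+\sum_{\tau\le n}\alpha^\tau\Delta_\tau$.

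The analysis of decoding and rates is unchanged. For security, let $\Lambda'$ be $\Lambda$ with the rows of $H$ indexed by the current $J$ appended. The record of a frame now consists of $\Lambda'U_1,\dots,\Lambda'U_n$, the point $\alpha$, and

$$U^\star=X_{n+1}+\sum_{\tau\le n}\alpha^\tau U_\tau.$$

Given the messages and the earlier frames, it is uniform on $(\operatorname{im}\Lambda')^n\times\mathbb F\times\mathbb F^t$, and $\Lambda'$ is determined by the earlier records.

The record also determines Eve's new observations. Up to functions of $\alpha$ and her errors, the returned coordinates equal $(HU_\tau)_J$ and the returned sum equals $HU^\star$. In the added round she sees $\Lambda X_{n+1}=\Lambda U^\star-\sum_\tau\alpha^\tau\Lambda U_\tau$. Perfect secrecy follows as before.

*Converse.* The proof of Theorem 1 still gives containment in $\mathcal P(\ell)$. For the sum rate, list a minimum cut for $[m]$ in topological order. Eve reads its first $k$ edges and adds uniform errors on the last $z$ of the remaining ones, using fewer if the cut runs out. Let $Y_{\rm r}$, $Y_{\rm j}$ and $Y_{\rm c}$ be the sequences received on the read, jammed and other cut edges. Let $\Sigma$ be the messages and source randomness. Then $Y_{\rm j}$ is independent of $\Sigma$.

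No directed path leads from a jammed edge to an unjammed cut edge. So in each round $(Y_{\rm r},Y_{\rm c})$ is determined by $\Sigma$ and the earlier feedback, and the feedback is determined by the packets received on the cut so far. By induction on the rounds, each value of $(Y_{\rm r},Y_{\rm c},\Phi)$ corresponds to a product set of pairs $(\Sigma,Y_{\rm j})$. Hence $\Sigma$ and $Y_{\rm j}$ remain independent given $(Y_{\rm r},Y_{\rm c},\Phi)$. Therefore

$$NR_{[m]}\lesssim I(W_{[m]};Y_{\rm r},Y_{\rm c},Y_{\rm j},\Phi)=I(W_{[m]};Y_{\rm r},\Phi)+I(W_{[m]};Y_{\rm c}\mid Y_{\rm r},\Phi).$$

The first term is zero by secrecy, and the second is at most $N[M_{[m]}-k-z]^+$. ∎
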